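# Constrained Learning under High-dimensional Confounding and Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Fonseca, Hou and Namkoong compared their constrained estimator, the C-Learner, with AIPW and TMLE when the dimension is proportional to the sample size. They showed that it has smaller asymptotic variance under sufficient overlap and keeps the root-$n$ rate when overlap deteriorates. Their theorem assumes two folds, isotropic Gaussian covariates, a correct linear outcome model, and known propensities independent of the high-dimensional covariates. We prove exact central limit theorems for any fixed number of folds, allowing dependent non-Gaussian covariates, nonlinear outcomes, and propensities that depend on all covariates. We identify the balance condition that governs the C-Learner. When balance fails, the C-Learner can be inconsistent even with known propensities and a correct outcome model. When it holds, the C-Learner is asymptotically normal at the root-$n$ rate, with an explicit bias that vanishes in the Gaussian model and that a leave-one-out correction removes. If the inverse propensity is an unpenalized regressor, the corrected C-Learner has strictly smaller variance than AIPW and TMLE, whatever the form of the confounding and of the outcome regression. The comparison extends to estimated propensities.

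## 1 Introduction

Debiased estimators of a causal mean combine an outcome regression with an inverse-propensity correction. If the regression is consistent, the usual constructions have one common limit. If the number of covariates is proportional to the sample size, regression errors persist and the constructions separate.

Cai, Fonseca, Hou and Namkoong [5] made this separation exact for four estimators: the direct plug-in (DM), augmented inverse propensity weighting (AIPW), targeted maximum likelihood (TMLE), and their C-Learner. The C-Learner fits the regression subject to the constraint that the held-out correction is zero. It has smaller asymptotic variance than AIPW and TMLE when the mean inverse propensity is bounded. When that mean diverges, it remains root-$n$ consistent and they do not.

In their model, the high-dimensional covariates are standard Gaussian and play no role in selection. The outcome is linear with Gaussian noise, and the propensity is known. The result therefore does not reach the situations that motivate debiasing, and the authors name misspecified outcomes and estimated propensities as open directions.

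We extend the comparison to general joint laws of covariates, propensity and outcome. Like [5], we cover least squares, minimum-norm interpolation and ridge regression.

1. **Exact limits.** Under a balance condition, we give CLTs with explicit bias and variance for all four $K$-fold estimators, at both overlap scales (Theorem 1). The theorem of [5] is a special case.
2. **Variance ordering.** The strict improvement over AIPW and TMLE holds in three broad settings. Two of them allow arbitrary high-dimensional confounding, and two allow nonlinear outcomes (Corollary 1).
3. **Failure without balance.** In general, the C-Learner retains a nonvanishing fraction of the plug-in's bias, while AIPW remains asymptotically normal (Theorem 1(c)).
4. **Inference.** Outside the Gaussian model, even a balanced C-Learner can have a bias of order $n^{-1/2}$. We remove it and give confidence intervals (Theorem 2). We also treat estimated propensities (Proposition 1).

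The proof in [5] relies on the exact independence of Gaussian projections, which has no counterpart here. We instead express each estimator through leave-one-out residuals and apply Stein's method.

**Related work.** For AIPW under proportional asymptotics, Yadlowsky [20] computes single-split variances, and Jiang, Mukherjee, Sen and Sur [14] prove a cross-fitted CLT. The latter assumes isotropic Gaussian covariates and a correct linear model fitted by least squares. It allows a high-dimensional logistic propensity fit, which we do not, and it first exhibited nonvanishing covariance between folds. Celentano and Wainwright [6] show that ridge plug-ins are inconsistent under high-dimensional confounding. They and Chen, Liu and Mukherjee [9] construct different estimators under parametric models. Fava [12] proves a general cross-fitting CLT under a locality condition, with a variance that depends on an estimated cross-fold correlation. Yang, Lei, Chen and Du [21] derive the prediction risk of ridge-augmented balancing under a random-effects linear model. None of these papers treats the C-Learner.

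Several ingredients are borrowed.

- The reduction to a scaled correction is from [5].
- The inverse propensity is used as a regressor in [2], and the weights implied by linear regression are studied in [4].
- Bias from the covariance of leverage and residuals, and its leave-one-out correction, are known for least squares in randomized experiments [10, 16].
- Our resolvent calculations follow the leave-one-out tradition [1, 11]. Versions of the constants $\tau,\tau'$ below appear in [13, 17].
- The Stein argument is in the spirit of [3, 7].

## 2 Background

### 2.1 Missing Outcomes and Cross-fitted Regression

Fix $K\ge2$. We have $N=Kn$ independent copies of $Z=(X,\pi,A,Y)$, whose law $P$ may depend on $n$. The outcome $Y$ is seen only when $A=1$, and
$$A\mid X,\pi,Y\sim\mathrm{Bern}(\pi),\qquad \pi\in(0,1].$$
The target is $\psi=P[Y]$. The covariates are $X=(X_0,X_n)\in\mathbb R^q\times\mathbb R^d$, where $q$ is fixed and the first coordinate of $X_0$ is $1$. Write
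$$W=A/\pi,\quad p=P[\pi],\quad \kappa=P[1/\pi]=P[W^2],\quad \bar x=P[X],\quad \Sigma=P[XX^\top],\quad S=P[AXX^\top].$$

The folds $I_1,\dots,I_K$ have size $n$. Let $P_k$, $P_{-k}$ and $P_N$ average over $I_k$, over the other $m=(K-1)n$ units, and over the full sample. We assume that $p$ converges to a limit in $(0,1)$ and that $d/(mp)\to\gamma\in(0,\infty)$. For fixed $\lambda\ge0$, let
$$\hat\theta_k\in\arg\min_{\theta=(\alpha,\beta)}\;P_{-k}[A(Y-X^\top\theta)^2]+\lambda|\beta|^2,\qquad \hat\mu_k=X^\top\hat\theta_k,\qquad e_k=Y-\hat\mu_k. \tag{1}$$
Ties are broken by the smallest $|\beta|$. We exclude $(\lambda,\gamma)=(0,1)$. With $\hat S_k=P_{-k}[AXX^\top]$, the following notation covers all three regimes.

| Regime | $\iota$ | $\Lambda$ | $R_k$ |
|---|---|---|---|
| Ridge ($\lambda>0$) or least squares ($\lambda=0$, $\gamma<1$) | $1$ | $\mathrm{diag}(0_q,\lambda I_d)$ | $(\hat S_k+\Lambda)^{-1}$ |
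| Interpolation ($\lambda=0$, $\gamma>1$) | $0$ | $\mathrm{diag}(0_q,I_d)$ | $\lim_{t\downarrow0}(\hat S_k/t+\Lambda)^{-1}$ |

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Constants $c,C>0$ do not depend on $n$. "UI" means uniformly integrable, with uniformity also over $n$.

### 2.2 First-Order Corrections and Constrained Learning

Define
$$\hat\psi_k(s)=P_k[\hat\mu_k]+sP_k[We_k],\qquad \hat\psi(s)=K^{-1}\textstyle\sum_k\hat\psi_k(s).$$
Then $\hat\psi_{\rm DM}=\hat\psi(0)$ and $\hat\psi_{\rm AIPW}=\hat\psi(1)$. Squared-loss TMLE uses the multiplier $P_k[1/\pi]/P_k[W^2]$ on fold $k$. The C-Learner solves (1) subject to $P_k[W(Y-X^\top\theta)]=0$ and reports $P_k[X^\top\theta]$. Both are averaged over folds.

**Lemma 1 (Reduction [5]).** *Let $w_k=P_k[WX]$. If $R_k$ exists and $w_k^\top R_kw_k>0$, the C-Learner on fold $k$ equals $\hat\psi_k(\hat s_k)$, where*
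$$\hat s_k=\frac{P_k[X]^\top R_kw_k}{w_k^\top R_kw_k}.$$

Indeed, the Lagrange conditions move $\hat\theta_k$ along $R_kw_k$, and the constraint fixes the step length. Under interpolation, use $R_k=U(U^\top\Lambda U)^{-1}U^\top$, where the columns of $U$ form a basis of the nullspace of $\hat S_k$.

## 3 High-dimensional Asymptotics

**Assumption 1 (Design and moments).**

(a) $S\succeq cI$ and $\inf_\theta P[A(Y-X^\top\theta)^2]\ge c$.

(b) $|X_0|^4$ and $Y^4$ are UI.

(c) $\|u^\top X_n\|_{\psi_2}\le C$ for unit vectors $u$, and $\mathrm{Var}(X_n^\top BX_n)\le C\|B\|_F^2$ for all matrices $B$.

(d) Under interpolation only: with probability $1-o(1/n)$, the Gram matrix $(X_i^\top X_j)$ of the observed units in a training sample has least eigenvalue at least $cn$.

No model is imposed on $Y$ or $\pi$. Part (c) holds for bounded linear images of vectors with independent, centered, uniformly sub-Gaussian coordinates. By Gaussian concentration and the Poincaré inequality, it also holds for centered Lipschitz images of a standard Gaussian vector.

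For (d), recall that a matrix with standardized i.i.d. sub-Gaussian entries, dimensions of order $n$, and aspect ratio bounded away from one has least singular value at least $c\sqrt n$, except with exponentially small probability [18]. Thus (d) holds if $X_n$ is Gaussian and $\pi$ depends on it through a fixed number of linear indices, as one sees by projecting those indices out. It holds for every $\pi$ if $X_n$ has standardized i.i.d. sub-Gaussian coordinates and $\liminf d/m>1$.

**Population constants.** For large $n$, let $\omega$ be the unique positive solution of
$$\frac\iota\omega+\frac1m\operatorname{tr}\{\Sigma(S+\omega\Lambda)^{-1}\}=1. \tag{2}$$
Set $\eta=\omega-\iota$ and $M=(S+\omega\Lambda)^{-1}$. The fits fluctuate around
$$\bar\theta=MP[AXY],\qquad \bar\mu=X^\top\bar\theta,\qquad e=Y-\bar\mu .$$
Their variance $\tau$ and their covariance $\tau'$ across folds are
$$\tau=\frac{\nu P[Ae^2]}{1-p\nu},\qquad \tau'=\frac{\rho\nu P[Ae^2]}{1-\rho p\nu},\qquad\text{where}\quad \nu=\frac{\operatorname{tr}(M\Sigma M\Sigma)}m,\quad \rho=\frac{K-2}{K-1}.$$

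We measure overlap through the probability law $Q[\cdot]=P[W^2\,\cdot\,]/\kappa$.

**Assumption 2 (Overlap).** For each $\epsilon>0$, $Q(W^2>\epsilon n\kappa)\to0$. Moreover, $Q|X_0|^2\le C$, $e^2$ is UI under $Q$, and
$$Q\big[(X_n^\top BX_n-P[X_n^\top BX_n])^2\big]\le C\|B\|_F^2\quad\text{for all }B.$$

Assumption 2 follows from Assumption 1 when $\pi\ge c$, and more generally when $1/\pi\le C\kappa=o(n)$. It always implies $\kappa=o(n)$, because $Q(W\le t)\le t/\kappa$.

**Balance.** Let $g=S^{-1}\bar x$, $G=AX^\top g$ and $\sigma_G^2=P[G^2]$. The weight $G$ is the $L_2(P)$ projection of $W$ onto the span of $AX$, so $P[GX]=\bar x$, $P[G]=1$ and $P[GW]=\sigma_G^2$. We call the law *balanced* if
$$\Lambda g=0\qquad\text{and}\qquad P[GY]=\psi. \tag{3}$$
In words, the linear weight that balances the covariates uses only unpenalized directions, and it also balances the outcome.

### 3.1 Exact CLT with General Propensities and Outcomes

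Define the variance function
$$\begin{aligned}V_n(s)={}&\mathrm{Var}\big(\bar\mu+Ge+s(W-G)e\big)+\tau'\{\sigma_G^2-1+s^2(\kappa-\sigma_G^2)\}\\&+(\tau-\tau')\Big\{1-2s+s^2\kappa+\frac{(1-s)^2\sigma_G^2}{K-1}\Big\}\end{aligned} \tag{4}$$
and the constants
$$s_n=\frac{\omega\bar x^\top M\bar x+(K-1)\eta}{\omega\bar x^\top M\bar x+(K-1)\eta\kappa},\qquad b_n=-\frac{\sqrt N}{m}P[Ge\,X^\top MX],\qquad \chi_n=P[(W-G)e(\bar\mu+Ge)].$$

**Theorem 1 ($K$-fold cross-fitted CLTs).** *Suppose Assumptions 1 and 2 hold, in any of the three regimes. Then $s_n\asymp1/\kappa$, and $1-s_n$ and $\tau-\tau'$ are bounded away from zero.*

*If the law is balanced, then $b_n=O(1)$, $V_n(s)\asymp1+s^2\kappa$ on $[0,1]$, and*
$$\frac{\sqrt N(\hat\psi-\psi)-(1-s)b_n}{\sqrt{V_n(s)}}\rightsquigarrow N(0,1), \tag{5}$$
*with $s=0$ for DM, $s=1$ for AIPW and TMLE, and $s=s_n$ for the C-Learner.*

*(a) (Variance ordering.) Under balance,*
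$$V_n(1)-V_n(s_n)\ge(1-s_n)\{(\tau-\tau')(\kappa-1)+2\chi_n\}. \tag{6}$$
*The gap is bounded away from zero whenever $\chi_n\ge0$.*

*(b) (Deteriorating overlap.) Under balance, if $\kappa\to\infty$, then $\hat\psi_{\rm CL}-\hat\psi_{\rm DM}=O_P((n\kappa)^{-1/2})$ and both estimators are root-$n$ consistent. AIPW and TMLE converge at the slower rate $\sqrt{n/\kappa}$, with $V_n(1)/\kappa=Q[e^2]+\tau+o(1)$.*

*(c) (Without balance.) Let $\Delta_n=P[\bar\mu]-\psi$. Whether or not (3) holds,*
$$\hat\psi_{\rm DM}-\psi=\Delta_n+o_P(1),\qquad \hat\psi_{\rm CL}-\psi=(1-s_n)\Delta_n+o_P(1),$$
$$\frac{\sqrt N(\hat\psi_{\rm AIPW}-\psi)}{\{V_n(1)+\Delta_n^2\nu/(1-\rho p\nu)\}^{1/2}}\rightsquigarrow N(0,1).$$

**Corollary 1 (Three settings).** *Under Assumptions 1 and 2, the law is balanced and $\chi_n=0$ in each of the following settings.*

*(I) $X_n=\Gamma X_0+\tilde X$ and $Y=X_0^\top\alpha^\star+\tilde Y$, where $(\tilde X,\tilde Y)$ is centered and independent of $(X_0,\pi)$. The dependence of $\tilde Y$ on $\tilde X$ is arbitrary.*

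*(II) The fit is least squares, $P[Y\mid X,\pi]$ is linear in $X$, and $\mathrm{Var}(Y\mid X,\pi)$ is constant. The dependence of $\pi$ on $X$ is arbitrary.*

*(III) One coordinate of $X_0$ is $1/\pi$. The dependence of both $\pi$ and $Y$ on $X$ is arbitrary.*

*Hence the C-Learner has strictly smaller asymptotic variance than AIPW and TMLE built on the same regression. Also, $b_n=0$ in (II), and in (I) if $(\tilde X,\tilde Y)$ is symmetric about zero.*

The model of [5] is setting (I) with $K=2$, $\Gamma=0$ and a particular Gaussian law for $(\tilde X,\tilde Y)$. Appendix B.1 checks that their assumptions imply ours and recovers their constants. Setting (III) is a choice the analyst can make, by adding one column to the regression.

Setting (II) permits poor overlap and high-dimensional confounding together. Take $X_0=1$, standard Gaussian $X_n$, and a linear outcome with Gaussian noise. Let $\pi=n^{-1/2}$ on *any* covariate set of probability $1/2$, and $\pi=1/2$ elsewhere. AIPW and TMLE then converge at rate $n^{1/4}$, and the C-Learner at rate $n^{1/2}$.

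**Balance is necessary up to vanishing errors.** Since $P[AXe]=\omega\Lambda\bar\theta$,
$$\Delta_n=(P[GY]-\psi)-\omega g^\top\Lambda\bar\theta. \tag{7}$$
Take $\pi\ge c$. If $|\Lambda g|$ does not vanish, the correct linear model with coefficient $S^{-1}M^{-1}\Lambda g$ has $\Delta_n=-\omega|\Lambda g|^2$. If $\Lambda g=0$, then $\Delta_n=P[GY]-\psi$. By Theorem 1(c), a nonvanishing violation of either half of (3) therefore produces inconsistency.

In particular, the C-Learner loses its classical double robustness for every $\gamma>0$. Consider also ridge regression with Gaussian $X_n$ and a propensity that increases in one linear index. Balance fails if $X_0=1$. Leaving the index unpenalized restores balance through setting (I).

**The Gaussian limit is not universal.** Take $X_0=1$, constant $\pi$, and $\lambda>0$. Let $X_n$ have standardized i.i.d. coordinates with third moment $\mu_3$, and let $Y=d^{-1/2}\sum_jX_{n,j}+\varepsilon$ with independent centered noise. Then
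$$b_n=-\mu_3\,\frac{\sqrt{Nd}}m\,\frac{\omega\lambda}{(p+\omega\lambda)^2}.$$
Skewness alone thus biases DM and the C-Learner on the scale of their standard errors.

### 3.2 Inference and Estimated Propensities

For an observed unit $i\notin I_k$, let $r_{k,i}=Y_i-X_i^\top\hat\theta_k^{(i)}$. Here $\hat\theta_k^{(i)}$ solves (1) with unit $i$ deleted and the factor $1/m$ retained. Set
$$\hat G_i=A_iX_{i,0}^\top P_N[AX_0X_0^\top]^{-1}P_N[X_0],$$
and define the *corrected C-Learner*
$$\tilde\psi=\hat\psi_{\rm CL}+\frac1K\sum_k\frac{1-\hat s_k}{m}\sum_{i\notin I_k}\hat G_ir_{k,i}.$$
We estimate its variance by
$$\hat V=\frac1N\sum_k\sum_{i\in I_k}\Big\{\hat\mu_k(X_i)+\hat s_kW_ie_k(Z_i)+\frac{1-\hat s_k}{K-1}\sum_{l\ne k}\hat G_ir_{l,i}-\tilde\psi\Big\}^2 .$$

**Theorem 2 (Centered limit and confidence intervals).** *Suppose Assumptions 1 and 2 and balance hold, and $g$ is supported on the coordinates of $X_0$. The last condition is automatic for ridge and interpolation, and in settings (I) and (III). Then*
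$$\sqrt{N/V_n(s_n)}\,(\tilde\psi-\psi)\rightsquigarrow N(0,1),\qquad \hat V/V_n(s_n)\to_P1 .$$

The interval $\tilde\psi\pm z_{1-a/2}(\hat V/N)^{1/2}$ therefore has asymptotic coverage $1-a$ and length of order $n^{-1/2}$, at both overlap scales.

**Proposition 1 (Estimated propensities).** *Suppose Assumptions 1 and 2 hold. Replace $\pi$ by $\hat\pi$ in every estimator, and write $\hat W=A/\hat\pi$.*

*(a) In setting (I), let the array $(\hat\pi_i,X_{i,0},\pi_i,A_i)_{i\le N}$ be independent of $(\tilde X_i,\tilde Y_i)_{i\le N}$. In setting (II), let each $\hat\pi_i$ be a function of $(X_j,\pi_j,A_j)_{j\le N}$. If*
$$P_N[(\hat W-W)^2]+P_N|1/\hat\pi-1/\pi|=o_P(\kappa),$$
*then (5) is unchanged. So is the limit of $\tilde\psi$ in setting (I).*

*(b) In setting (III), let $\pi=\pi_{\vartheta_0}(X)$ for a parameter of fixed dimension. Suppose that $1/\pi_\vartheta$ is twice continuously differentiable on a fixed neighborhood of $\vartheta_0$, and that it and its first two derivatives are bounded there by a variable with UI fourth power. Suppose also that $\hat\vartheta-\vartheta_0=P_N[\mathsf{IF}]+o_P(n^{-1/2})$, where $P[\mathsf{IF}]=0$ and $|\mathsf{IF}|^2$ is UI. Use $\pi_{\hat\vartheta}$ both in the weights and in $X_0$. Then (5) and the limit of $\tilde\psi$ hold with the same quantity*
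$$\mathrm{Var}\big(\bar\mu+We+\mathsf{IF}^\top P[e\nabla_\vartheta W]\big)-\mathrm{Var}(\bar\mu+We)$$
*added to every $V_n(s)$.*

In both cases the variance gap (6) is preserved.

### 3.3 Analytic Insights and Proof Sketch

By Lemma 1, the main task is to treat a deterministic multiplier.

**Theorem 3 (First-order correction family).** *Under Assumptions 1 and 2 and balance, (5) holds for $\hat\psi(s)$ along every deterministic sequence $s\in[0,1]$.*

Under balance, the conditional bias of $\hat\psi_k(s)$ is $-(1-s)P[Ge_k]$. Since $g$ is unpenalized, the training normal equations tie this quantity to the leave-one-out residuals $G_ir_{k,i}$. The two differ through fluctuations of the leverages, and these produce $b_n$. The estimator then becomes a sum of terms that are each centered given the other units.

Stein's method reduces normality of this sum to a law of large numbers for the effect of deleting one unit. We compute the interactions between folds exactly. Each carries a factor $P[Ae]$, $P[We]$ or $P[Ge]$, and balance makes all three zero. Without balance, the factor $P[We]=-\Delta_n$ survives and gives the extra variance of AIPW.

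## 4 Discussion

The C-Learner gains precision by shrinking the first-order correction. Shrinkage helps when that correction is mostly noise, and it leaves bias when the correction is needed. Balance separates these two cases. Adding the inverse propensity to the unpenalized covariates enforces balance, and the variance gain then needs no model for the outcome.

Our results have limits. Assumption 1(c) makes leverages concentrate, which excludes mixtures with very different covariances. For interpolation, we assume a bound on the least singular value and verify it only in the cases listed above. We do not treat inconsistent high-dimensional propensity fits. We also claim no ordering when $\chi_n$ is negative enough to make the right side of (6) negative.

## A Proof of Theorem 1

Section A.1 bounds the fits and gives a law of large numbers for leave-one-out averages. Section A.2 derives the regression limits, without using balance. Section A.3 proves Theorem 3. Section A.4 finds the multipliers and completes the comparison.

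We write $U\simeq V$ for $U-V\to_P0$. The operator $E_i$ integrates over $Z_i$ alone.

### A.1 Conditioning and leave-one-out identities

Assumption 1 gives $cI\preceq S\preceq\Sigma\preceq CI$ and $|g|\le C$. It also makes $(u^\top X)^4$ and $(Y-u^\top X)^4$ UI over $|u|\le C$. Applying Cauchy–Schwarz to the blocks involving $X_0$ gives $\mathrm{Var}(X^\top BX)\le C\|B\|_F^2$. Hence, if $\|B\|\le C$ and $P[U^2]\le C$,
$$P\big[|U|\,|X^\top BX-\operatorname{tr}(B\Sigma)|\big]\le C\sqrt n,\qquad \|P[UXX^\top]\|\le C. \tag{8}$$
Under Assumption 2, (8) also holds for $U=W^2/\kappa$, and $Q[(u^\top X_n)^4]\le C$ for unit $u$. We repeatedly use the fact that a variable bounded in $L_2$, multiplied by a variable with UI square, is UI.

Superscripts $(i)$ and $(ij)$ indicate that the named units are deleted from every training sample, with the factor $1/m$ retained. For all $i\notin I_k$, write
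$$r_{k,i}=Y_i-X_i^\top\hat\theta_k^{(i)},\qquad \ell_{k,i}=\iota+X_i^\top R_k^{(i)}X_i/m .$$

**Lemma 2 (Bounded fits).** *Under Assumption 1, there is an event $\Omega$ with $\Pr(\Omega^c)=o(1/n)$ on which:*

- *$\|P_N[XX^\top]\|+P_N[Y^2]\le C$, and hence $\max_i|X_i|^2\le Cn$;*
- *$\|R_k\|+|\hat\theta_k|\le C$ for all $k$, also after deleting any one or two units;*
- *$\ell_{k,i}\ge c$ whenever $A_i=1$, also after deleting one further unit.*

*Proof.* The sample second-moment matrix of $N$ independent sub-Gaussian vectors in dimension $O(N)$ has bounded norm, except with exponentially small probability [19, Theorem 5.39 and Remark 5.40]. Next split $U=|X_0|^2+Y^2$ at a level $L$. Hoeffding's inequality for the bounded part and Chebyshev's inequality for the rest give
$$\Pr(P_N[U]>P[U]+2)\le e^{-2N/L^2}+P[U^21\{U>L\}]/N.$$
Since $U^2$ is UI and $L$ is arbitrary, this probability is $o(1/n)$. This proves the first claim. The new probability bounds below are exponential, so they survive a union bound over deletions.

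*Ridge and interpolation.* Truncation and Hoeffding's inequality give $P_{-k}[AX_0X_0^\top]\succeq cI$. For $v=(v_0,v_1)$ we then have $(v^\top\hat S_kv)^{1/2}\ge c|v_0|-C|v_1|$, so $\hat S_k+\Lambda\succeq cI$. This settles ridge regression.

Under interpolation, $R_k\preceq(\hat S_k+\Lambda)^{-1}$. By Assumption 1(d), which is preserved under deletion, some interpolant has bounded norm. Thus $\hat\theta_k^\top(\hat S_k+\Lambda)\hat\theta_k\le C$. Since $\Lambda\preceq I$, the matrix $R_k^{(i)}$ dominates the projection onto the nullspace of $\hat S_k^{(i)}$. So $m\ell_{k,i}$ is at least the squared distance from $X_i$ to the span of the other observed rows. That squared distance is at least $cn$ by Assumption 1(d).

*Least squares.* It suffices to prove $\hat S_k\succeq cI$. We combine a trace bound with the small-ball method [15]. Choose $\epsilon>0$ with $\gamma<1-2\epsilon$. Take disjoint batches of $m_1=\lfloor(1-2\epsilon)m\rfloor$ and $m_2=\lfloor\epsilon m\rfloor$ training units. Let $\check S$ be the first batch's contribution to $\hat S_k$. For fixed $t>0$, put $T=(\check S+tI)^{-1}$ and $x=\operatorname{tr}(T\Sigma)/m$.

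Changing one unit changes $x$ by at most $C/(tm)$, so $x$ concentrates exponentially around $Ex$. With $h_i=X_i^\top T^{(i)}X_i/m$, the Sherman–Morrison formula gives
$$d+q\ge\operatorname{tr}(\check ST)=\sum_{i\in\text{batch 1}}\frac{A_ih_i}{1+h_i}.$$
By (8), $E|h_i-Ex|\to0$. Taking expectations yields $Ex/(1+Ex)\le\gamma/(1-2\epsilon)+o(1)$. Hence $x\le C_0$ except with exponentially small probability, where $C_0$ does not depend on $t$.

Condition on such a first batch, and let $\mathcal V=\{v:|v|=1,\ v^\top\check Sv\le t\}$. On $\mathcal V$ we have $v^\top T^{-1}v\le2t$. For independent random signs $\epsilon_i$,
$$E\sup_{v\in\mathcal V}\Big|\frac1{m_2}\sum_{i\in\text{batch 2}}\epsilon_iA_iX_i^\top v\Big|\le\{2t\operatorname{tr}(TS)/m_2\}^{1/2}\le C\sqrt t .$$
The Paley–Zygmund inequality gives $P[\min(|AX^\top v|,1)]\ge c_0$ for all unit $v$. Choose $t$ small. By symmetrization, contraction and bounded differences, the second-batch average of this variable is at least $c_0/2$ uniformly on $\mathcal V$, except with exponentially small probability. Therefore $\hat S_k\succeq\min(t,\epsilon c_0^2/5)I$. ∎

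From now on, we replace any fit $\hat\theta_k$ or matrix $R_k$, with or without deletions, by zero if it is undefined or its norm exceeds the constant in Lemma 2. This changes nothing on $\Omega$ and makes these objects bounded everywhere.

On $\Omega$, the Sherman–Morrison formula and the normal equations give, for $i\notin I_k$,
$$\hat\theta_k-\hat\theta_k^{(i)}=\frac{A_ir_{k,i}R_k^{(i)}X_i}{m\ell_{k,i}},\qquad R_k-R_k^{(i)}=-\frac{A_iR_k^{(i)}X_iX_i^\top R_k^{(i)}}{m\ell_{k,i}}, \tag{9}$$
$$\frac1m\sum_{i\notin I_k}\frac{A_ir_{k,i}X_i}{\ell_{k,i}}=\Lambda\hat\theta_k,\qquad \frac1m\sum_{i\notin I_k}\frac{A_iX_iX_i^\top R_k^{(i)}}{\ell_{k,i}}+\Lambda R_k=I. \tag{10}$$
Terms with $A_i=0$ are read as zero. For interpolation, apply the ridge identities with penalty $t$, rescale by $t$, and let $t\downarrow0$.

By (9), $R_k-R_k^{(i)}$ has rank at most one on $\Omega$. Together with $\Pr(\Omega^c)=o(1/n)$, (9) also gives
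$$E|\hat\theta_k-\hat\theta_k^{(i)}|^2\le C/n,\qquad |(R_k-R_k^{(i)})v|=O_P(n^{-1/2}), \tag{11}$$
for any $v$ that does not involve $Z_i$ and has $|v|=O_P(1)$. The same statements hold with one further unit deleted throughout.

**Lemma 3 (Leave-one-out averages).** *Let $T_i$, $i\in I_k$, be UI and defined symmetrically in the units of $I_k$. Suppose that for $j\in I_k\setminus\{i\}$ there is a variable $T_i^{(j)}\simeq T_i$ that does not involve $Z_j$. Then $n^{-1}\sum_{i\in I_k}(T_i-E_iT_i)\to0$ in $L_1$.*

*Proof.* Clip $T_i$ and $T_i^{(j)}$ to $[-L,L]$ and subtract their $E_i$-means. Call the results $\bar T_i$ and $\bar T_i^{(j)}$. Since $E_j\bar T_j=0$,
$$|E[\bar T_i\bar T_j]|=|E[(\bar T_i-\bar T_i^{(j)})\bar T_j]|\le2L\,E|\bar T_i-\bar T_i^{(j)}|\to0.$$
Thus the clipped average vanishes in $L_2$. By uniform integrability, the $L_1$ cost of clipping $T_i$ vanishes as $L\to\infty$. ∎

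In each application, $T_i$ is a function of $Z_i$ and the fits without unit $i$, and $T_i^{(j)}$ also deletes unit $j$. The hypothesis then follows from (11) and the rank bound. The same bounds let us restore the full fits in $E_iT_i$. Averages over training samples are handled fold by fold.

We use two further elementary facts.

- **(F1)** If $T_i$ is UI on $\Omega$, and $\epsilon_i\simeq0$ is bounded on $\Omega$, then the average of $T_i\epsilon_i$ over a fold vanishes in $L_1(\Omega)$.
- **(F2)** If nonnegative i.i.d. variables $T_i$ have bounded mean and $E[T_i1\{T_i>\epsilon n\}]\to0$ for all $\epsilon>0$, then their centered average vanishes in $L_1$. This follows by truncating at $\epsilon n$. It also applies to conditionally i.i.d. variables centered at their conditional mean.

### A.2 Preliminary regression limits

Write $\delta_k=\hat\theta_k-\bar\theta$.

**Lemma 4 (Resolvents and linear forms).** *Equation (2) has a unique solution. We have $\omega\asymp\eta\asymp1$, $cI\preceq M\preceq CI$, and $\ell_{k,i}\simeq\omega$. For deterministic $B$ with bounded nuclear norm and deterministic bounded $u$,*
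$$\operatorname{tr}(BR_k)\simeq\omega\operatorname{tr}(BM),\qquad u^\top\delta_k\simeq0 .$$
*Moreover, with an error that vanishes in Euclidean norm,*
$$\delta_k=M\Big\{\frac1m\sum_{i\notin I_k}A_ir_{k,i}X_i-P[Ae_kX]\Big\}+o_P(1). \tag{12}$$

*Proof.* Let $J(w)$ be the left side of (2) at $\omega=w$. By (8) with $U=A$, we have $\operatorname{tr}(\Sigma S^{-1})/m\to\gamma$. For least squares, this gives $J(w)=1/w+\gamma+o(1)$. In the other two regimes, $J(w)\le C/w+C/m$. For ridge, $J(1)>1$. For interpolation, $J(0)\to\gamma>1$ and $|J'|\le C$. In every regime $J$ is strictly decreasing, with $J'\le-c$ on any fixed compact subset of $(0,\infty)$. This proves the claims about $\omega$ and $M$, and gives $\eta=\omega\operatorname{tr}(\Sigma M)/m\asymp1$.

Put $\hat\omega=\iota+\operatorname{tr}(R_k\Sigma)/m$. It lies in $[c,C]$ with probability tending to one. For interpolation, this holds because $R_k$ dominates a projection of rank at least $cn$. By (8), $\ell_{k,i}\simeq\hat\omega$. Applying (F1) and Lemma 3 to the second identity in (10) gives, for deterministic bounded $u,v$,
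$$u^\top(S/\hat\omega+\Lambda)R_kv\simeq u^\top v .$$
The error is linear in $u$, with a coefficient of norm $O_P(1)$. A finite grid therefore makes it vanish uniformly along the Lipschitz curve $u=(S/w+\Lambda)^{-1}u_0$, $w\in[c,C]$. Taking $w=\hat\omega$ gives
$$u_0^\top R_kv\simeq\hat\omega\,u_0^\top(S+\hat\omega\Lambda)^{-1}v.$$

Both sides are bounded and the sequences $u_0,v$ are arbitrary. The convergence thus holds in $L_1$, uniformly over unit vectors. The singular value decomposition extends it to traces against matrices of bounded nuclear norm. The choice $B=\Sigma/m$ gives $J(\hat\omega)\simeq1$, so $\hat\omega\simeq\omega$.

Finally, $\delta_k=M\{\omega\Lambda\hat\theta_k-P[Ae_kX]\}$ exactly. Substitute (10) and replace $\omega/\ell_{k,i}$ by one. On $\Omega$, the squared norm of the error is at most $Cm^{-1}\sum_iA_ir_{k,i}^2(\omega/\ell_{k,i}-1)^2$, which vanishes by (F1). This proves (12). Lemma 3 then gives $u^\top\delta_k\simeq0$. ∎

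The next lemma computes the interaction between a fold and the fits trained on it. Write $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_K)$, and let $\partial_l$ denote the Jacobian with respect to $\theta_l$.

**Lemma 5 (Interaction between folds).** *Let $\Phi:\mathbb R^{K(q+d)}\to\mathbb R^{q+d}$ be a deterministic polynomial of degree at most two, whose value and derivatives at zero have bounded operator norms. Let $B$ be $I$ or one of the $R_k$. Let $h$ be either a deterministic function with $P[h^2]\le C$, or $Ae_k$ for some $k$. Then, for every fold $j$,*
$$\frac1n\sum_{i\in I_j}h^{(i)}(Z_i)X_i^\top B^{(i)}\Phi(\hat\Theta)\simeq P[hX]^\top B\Phi(\hat\Theta)+\sum_{l\ne j}P[Ahe_l]\,\frac{\operatorname{tr}\{\Sigma B\,\partial_l\Phi(\hat\Theta)R_l\}}{m\omega}.$$

*Proof.* On $\Omega$, (9) and Taylor's formula give
$$\Phi(\hat\Theta)=\Phi(\hat\Theta^{(i)})+\sum_{l\ne j}\frac{A_ir_{l,i}}{m\ell_{l,i}}\,\partial_l\Phi(\hat\Theta^{(i)})R_l^{(i)}X_i+O\Big(\frac1n\sum_{l\ne j}r_{l,i}^2\Big).$$
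Since $|X_i|\le C\sqrt n$ and $E[|h^{(i)}(Z_i)|r_{l,i}^2]\le C$, the remainder contributes $O_P(n^{-1/2})$. By Lemma 3, the first term contributes $P[hX]^\top B\Phi(\hat\Theta)+o_P(1)$.

The middle term involves the quadratic form $X_i^\top B^{(i)}\partial_l\Phi(\hat\Theta^{(i)})R_l^{(i)}X_i/m$. This form is bounded on $\Omega$. By (8), (11) and the rank bound, it equals $\operatorname{tr}\{\Sigma B\,\partial_l\Phi(\hat\Theta)R_l\}/m+o_P(1)$. The factor $A_ih^{(i)}(Z_i)r_{l,i}$ is UI. By (F1), we may therefore substitute the trace and replace $\ell_{l,i}$ by $\omega$. Lemma 3 shows that the remaining average is $P[Ahe_l]+o_P(1)$. ∎

**Lemma 6 (Quadratic forms).** *The quantities $\nu$, $1-p\nu$ and $\tau-\tau'$ are bounded away from zero. If $U$ satisfies (8), then for $k\ne l$,*
$$P[U(X^\top\delta_k)^2]\simeq P[U]\tau,\qquad P[U(X^\top\delta_k)(X^\top\delta_l)]\simeq P[U]\tau', \tag{13}$$
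$$\operatorname{tr}(\Sigma R_k\Sigma R_l)/m\simeq\omega^2\nu/(1-\rho p\nu). \tag{14}$$

*Proof.* Let $\rho_{kk}=1$ and $\rho_{kl}=\rho$ for $k\ne l$. This is the fraction of training sample $k$ that lies in training sample $l$. Put $B_U=P[UXX^\top]$. Multiply (12) by $B_U\delta_l$, and apply Lemma 5 with $h=Ae_k$, $B=I$ and $\Phi=MB_U(\theta_l-\bar\theta)$. Using Lemma 4 and then (8),
$$\delta_k^\top B_U\delta_l\simeq\rho_{kl}P[Ae_ke_l]\,\frac{\operatorname{tr}(B_UM\Sigma M)}m\simeq\rho_{kl}P[Ae_ke_l]\,P[U]\,\nu. \tag{15}$$

Take $U=A$. Lemma 4 gives $P[Ae_ke_l]\simeq P[Ae^2]+\delta_k^\top S\delta_l$, so
$$(1-\rho_{kl}p\nu)P[Ae_ke_l]\simeq P[Ae^2].$$
Since $0\le P[Ae_k^2]\le C$ and $P[Ae^2]\ge c$, the case $k=l$ forces $1-p\nu\ge c$. Solving for $P[Ae_ke_l]$ and substituting into (15) proves (13). The bounds on $M$ and $\Sigma$ give $\nu\asymp1$, and therefore $\tau-\tau'\ge(1-\rho)\tau\ge c$.

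For (14), call the left side $x$. Multiply the second identity in (10) on the right by $\Sigma R_l\Sigma M/m$ and take traces. The right side is $\omega\nu+o_P(1)$ by Lemma 4. In summand $i$ on the left, expand $R_l$ by (9). For observed $i$, (8) gives
$$\frac{X_i^\top R_k^{(i)}\Sigma R_l\Sigma MX_i}m\simeq\frac{\operatorname{tr}(\Sigma R_k\Sigma R_l\Sigma M)}m-1\{i\notin I_l\}\,x\nu .$$
By (8), we may replace $p\Sigma$ by $S$ in normalized traces. Since $M(S/\omega+\Lambda)=I/\omega$, the left side is $x(1-\rho p\nu)/\omega+o_P(1)$. This proves (14). ∎

**Lemma 7 (Leverage bias).** *Let $u$ be deterministic and bounded, with $\Lambda u=0$. Put $U=AX^\top u$ and $L_k(u)=m^{-1}\sum_{i\notin I_k}U_ir_{k,i}$. Then $P[Ue\,X^\top MX]=O(\sqrt n)$,*
$$\sqrt m\,L_k(u)-m^{-1/2}P[Ue\,X^\top MX]\to0\ \text{ in }L_1(\Omega),\qquad P[Ue_k]=O_P(n^{-1/2}).$$

*Proof.* Let $\zeta(x;B)=\{x^\top Bx-\operatorname{tr}(B\Sigma)\}/\sqrt m$, so that $P[\zeta(X;B)^2]\le C\|B\|_F^2/m\le C\|B\|^2$. Since $P[Ue]=\omega u^\top\Lambda\bar\theta=0$,
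$$m^{-1/2}P[Ue\,X^\top MX]=P[Ue\,\zeta(X;M)]=O(1).$$

*Using the normal equation.* By (10), $\sum_iU_ir_{k,i}/\ell_{k,i}=0$ on $\Omega$. With $\hat\omega$ as in Lemma 4,
$$\sqrt m\,L_k(u)=\frac1m\sum_{i\notin I_k}U_ir_{k,i}\frac{\sqrt m(\ell_{k,i}-\hat\omega)}{\ell_{k,i}},\qquad \sqrt m(\ell_{k,i}-\hat\omega)=\zeta(X_i;R_k^{(i)})+O(n^{-1/2}).$$
The summands are UI on $\Omega$, so convergence in probability suffices. By (F1) and Lemma 3,
$$\omega\sqrt m\,L_k(u)\simeq P[Ue_k\zeta(X;R_k)]=P[Ue\,\zeta(X;R_k)]-\delta_k^\top t(R_k),$$
where $t(B)=P[UX\zeta(X;B)]$ satisfies $|t(B)|\le C\|B\|_F/\sqrt m$.

The linear functional $B\mapsto P[Ue\,\zeta(X;B)]$ is bounded by $C\|B\|$. It is therefore a trace against a deterministic matrix of bounded nuclear norm. By Lemma 4, we may replace $R_k$ by $\omega M$ in it.

*The term $\delta_k^\top t(R_k)$ vanishes.* Insert (12). If $t(R_k)$ is replaced by $t(R_k^{(i)})$ in summand $i$, the result vanishes by Lemma 3. It remains to bound the replacement error. Let $y=R_k^{(i)}X_i$. By (9), on $\Omega$,
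$$|X_i^\top M\{t(R_k)-t(R_k^{(i)})\}|\le Cn^{-1/2}|t(yy^\top)|.$$
Each coordinate of $t$ has the form $t_a(B)=\operatorname{tr}(T_aB)$ with $\|T_a\|_F^2\le C/m$. Hence
$$E_i|t(yy^\top)|^2=|t(R_k^{(i)}\Sigma R_k^{(i)})|^2+\sum_{a=1}^{q+d}\mathrm{Var}_i(y^\top T_ay)\le C .$$
By Cauchy–Schwarz, the replacement error is $O_P(n^{-1/2})$. This proves the stated limit.

*The bound on $P[Ue_k]$.* Let $T_i=U_ir_{k,i}-P[Ue_k^{(i)}]$. Both $T_i$ and $T_i^{(j)}$ have $E_i$-mean zero. For $i\ne j$, (11) gives
$$E[T_iT_j]=E[(T_i-T_i^{(j)})(T_j-T_j^{(i)})]=O(1/n).$$
Thus the average of the $T_i$ is $O_P(n^{-1/2})$. Also, by (9),
$$E\big[1_\Omega|P[Ue_k]-P[Ue_k^{(i)}]|\big]\le C/n. \tag{16}$$
Since $L_k(u)=O_P(n^{-1/2})$, the claim follows. ∎

### A.3 Proof of Theorem 3

Put $\sigma_s^2=1+s^2\kappa$. Balance gives $P[Ge_k]=P[e_k]$. The identity $P[AXe]=\omega\Lambda\bar\theta$ gives $P[Ae]=P[Ge]=0$, and balance then gives $P[We]=P[e]=0$. By Lemma 4,
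$$P[Ae_k]\simeq P[Ge_k]\simeq P[We_k]\simeq0. \tag{17}$$

We have $1\le\sigma_G^2\le\kappa$, so the first two terms of (4) are nonnegative. The third is at least $c\{(1-s)^2+s^2(\kappa-1)\}$, and $\kappa\ge1/p\ge1+c$. Together with $Q[e^2]\le C$, this gives $V:=V_n(s)\asymp\sigma_s^2$.

**The estimator expansion.** Let $\varphi_k=\hat\mu_k+sWe_k-\psi$, so that
$$F:=\sqrt N(\hat\psi(s)-\psi)=N^{-1/2}\sum_k\sum_{i\in I_k}\varphi_k(Z_i),\qquad P[\varphi_k]=-(1-s)P[Ge_k].$$
Define the centered function
$$\xi_k=\varphi_k-P[\varphi_k]+\frac{1-s}{K-1}\sum_{l\ne k}(Ge_l-P[Ge_l]).$$
For $i\in I_k$, set $\Xi_i=\xi_k^{(i)}(Z_i)$. Then $E_i\Xi_i=0$ and $E_i\Xi_i^2\le C\sigma_s^2$. When we sum over $i$, the centering terms cancel up to the error in (16). Lemma 7 with $u=g$ then gives $b_n=O(1)$ and
$$N^{-1/2}\sum_i\Xi_i=F+(1-s)\frac{\sqrt N}K\sum_lL_l(g)+o(1)=F-(1-s)b_n+o(1)\quad\text{in }L_1(\Omega). \tag{18}$$

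We will need the Lindeberg condition
$$\sigma_s^{-2}E\big[\Xi_i^21\{|\Xi_i|>\epsilon\sigma_s\sqrt N\}\big]\to0\qquad\text{for every }\epsilon>0. \tag{19}$$
Every part of $\Xi_i$ other than $sW_ie_k(Z_i)$ has UI square. For that part, the corresponding expression is at most $E\,Q[e_k^21\{|We_k|>\epsilon\sqrt{N\kappa}\}]$.

Write $e_k=e-X^\top\delta_k$. The $X_0$ part of $X^\top\delta_k$ vanishes in $L_2(Q)$ by Lemma 4, and the $X_n$ part has bounded fourth $Q$-moment. Thus $e_k^2$ is UI under the product of $Q$ and the law of the training data. Since $W/\sqrt{N\kappa}\to0$ in $Q$-probability, (19) holds for $sW_ie_k(Z_i)$, and hence for $\Xi_i$.

**Deleting one unit.** Form $F^{(i)}$ by omitting summand $i$ from $F$ and deleting unit $i$ from all fits. Let $v_l=P_l[(1-sW)X]$. For $i\in I_k$, (9) gives on $\Omega$
$$D_i:=\sqrt N(F-F^{(i)})=\varphi_k(Z_i)+\frac1{K-1}\sum_{l\ne k}\frac{A_ir_{l,i}X_i^\top R_l^{(i)}v_l}{\ell_{l,i}}.$$
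For $l\ne k$, the vector $v_l$ does not involve $Z_i$, and $E|v_l|^2\le C\sigma_s^2$. Hence $E[1_\Omega D_i^2]\le C\sigma_s^2$. We claim that
$$\frac1{NV}\sum_i\Xi_iD_i\to1\quad\text{in }L_1(\Omega). \tag{20}$$

Fix $k$. The product $\Xi_i\varphi_k(Z_i)/\sigma_s^2$ is the sum of $s^2W_i^2e_k(Z_i)^2/\sigma_s^2$ and a UI term. The first is handled by (F2), conditionally on the training sample, and the second by Lemma 3.

The remaining products are also UI on $\Omega$. Indeed, $\Xi_i|v_l|/\sigma_s^2$ is bounded in $L_2$, and $r_{l,i}X_i^\top R_l^{(i)}v_l/|v_l|$ has UI square. It is therefore enough to prove (20) in probability. By (F1) and Lemma 3,
$$\frac1{n\sigma_s^2}\sum_{i\in I_k}\Xi_iD_i\simeq\frac{P[\xi_k\varphi_k]}{\sigma_s^2}+\frac1{K-1}\sum_{l\ne k}\frac{v_l^\top R_l\Phi_l}{\omega\sigma_s},\qquad \Phi_l:=\frac{P[A\xi_ke_lX]}{\sigma_s}. \tag{21}$$
By Hölder's inequality with exponents $(2,4,4)$, $\Phi_l$ is a polynomial in $\hat\Theta$ of the kind allowed in Lemma 5.

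**The interaction between folds.** Apply Lemma 5 on fold $l$, with $h=(1-sW)/\sigma_s$ and $B=R_l$. The trace terms vanish by (17), leaving
$$v_l^\top R_l\Phi_l/\sigma_s\simeq(1-s)\bar x^\top R_l\Phi_l/\sigma_s .$$
Next multiply the second identity in (10) on the left by $g^\top$. Since $\Lambda g=0$,
$$g^\top\Phi_l=\frac1m\sum_{i\notin I_l}\frac{G_iX_i^\top R_l^{(i)}\Phi_l}{\ell_{l,i}}.$$
These summands are UI on $\Omega$, because (9) bounds $|X_i^\top R_l^{(i)}(\Phi_l-\Phi_l^{(i)})|$ by $C\sum_{j:\,i\notin I_j}|r_{j,i}|$.

Replace $\ell_{l,i}$ by $\omega$ using (F1), and apply Lemma 5 with $h=G$ and $B=R_l$. The trace terms again vanish by (17). Since $P[GX]=\bar x$, we obtain
$$\bar x^\top R_l\Phi_l\simeq\omega g^\top\Phi_l=\omega P[\xi_kGe_l]/\sigma_s .$$
Because $\xi_k$ is centered, the right side of (21) equals $P[\xi_k^2]/\sigma_s^2+o_P(1)$.

**The variance.** Up to an additive constant,
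$$\xi_k=\bar\mu+Ge+s(W-G)e+U_1X^\top\delta_k-\frac{U_2}{K-1}\sum_{l\ne k}X^\top\delta_l,$$
where $U_1=1-sW$ and $U_2=(1-s)G$. After division by $\sigma_s^2$, the terms linear in the $\delta$'s vanish by Lemma 4. The weights $U_aU_b/\sigma_s^2$ satisfy (8), since $P[W^2G^2]\le C\kappa$. By (13), the quadratic terms contribute
$$\tau'P[(U_1-U_2)^2]+(\tau-\tau')\Big\{P[U_1^2]+\frac{P[U_2^2]}{K-1}\Big\}+o_P(\sigma_s^2).$$
Using $P[G]=P[W]=1$ and $P[GW]=\sigma_G^2$, we find $P[\xi_k^2]=V+o_P(\sigma_s^2)$. This proves (20).

**Completing the central limit theorem.** Let $\bar F=\{F-(1-s)b_n\}/\sqrt V$, and define $\bar F^{(i)}$ in the same way. For a bounded Lipschitz function $h$, the Stein equation
$$f'(x)-xf(x)=h(x)-Eh(N(0,1))$$
has a solution with $f$, $f'$ and $f''$ bounded [8, Lemma 2.4]. The equation shows that $xf(x)$ is bounded too.

The complement of $\Omega$ is negligible, because
$$(NV)^{-1/2}\sum_iE[|\Xi_i|1_{\Omega^c}]\le C\{N\Pr(\Omega^c)\}^{1/2}\to0.$$
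Since $E[\Xi_if(\bar F^{(i)})]=0$, equation (18) gives
$$E[\bar Ff(\bar F)]=(NV)^{-1/2}\sum_iE\big[1_\Omega\Xi_i\{f(\bar F)-f(\bar F^{(i)})\}\big]+o(1).$$

Replace each difference by $f'(\bar F)D_i/\sqrt{NV}$. The total error is at most
$$C\sigma_s^{-2}E\big[1_\Omega|\Xi_1D_1|\min\{1,|D_1|/(\sigma_s\sqrt N)\}\big].$$
The event $|\Xi_1|\le\epsilon\sigma_s\sqrt N$ contributes at most $C\epsilon$. Its complement contributes $o(1)$, by Cauchy–Schwarz and (19). Now (20) yields $E[f'(\bar F)-\bar Ff(\bar F)]\to0$, which proves Theorem 3. ∎

### A.4 Multipliers and variance comparison

**The multipliers.** Assumption 2 and (F2) give $P_k[W^2]/\kappa\simeq1$. They also give $P_k[1/\pi]/\kappa\simeq1$, for which the tail term in (F2) is $Q(W>\epsilon n\kappa)$. So the TMLE multiplier tends to one.

For the C-Learner, condition on the training sample. Write the numerator and denominator of $\hat s_k$ as double sums over $I_k$. Both off-diagonal parts have mean $(1-1/n)\bar x^\top R_k\bar x$. Since $\|\mathrm{Cov}(X)\|\le C$ and $\|\mathrm{Cov}(WX)\|\le C\kappa$, their variances are $O(\kappa/n)$ and $O(\kappa^2/n)$, respectively.

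By (8), the diagonal parts are, for $j=1$ and $j=2$,
$$n^{-2}\sum_{i\in I_k}W_i^jX_i^\top R_kX_i=P_k[W^j]\frac{\operatorname{tr}(R_k\Sigma)}n+O_P(n^{-1/2}P[W^j]).$$
Lemma 4 gives $\bar x^\top R_k\bar x\simeq\omega\bar x^\top M\bar x$ and $\operatorname{tr}(R_k\Sigma)/n\simeq(K-1)\eta$. Since $\kappa=o(n)$,
$$\hat s_k/s_n\to_P1 . \tag{22}$$
The bounds $\eta\asymp1$ and $\kappa\ge1+c$ give $s_n\asymp1/\kappa$ and $1-s_n\ge c$. None of this uses balance.

**The CLTs and part (b).** Under balance, $P[We_k]=P[Ge_k]=O_P(n^{-1/2})$ by Lemma 7. Also $P[W^2e_k^2]\le C\kappa$. Therefore
$$P_k[We_k]=O_P(\sqrt{\kappa/n}). \tag{23}$$
It follows that
$$\hat\psi_{\rm CL}-\hat\psi(s_n)=o_P((n\kappa)^{-1/2}),\qquad \hat\psi_{\rm TMLE}-\hat\psi(1)=o_P(\sqrt{\kappa/n}).$$
Theorem 3 now gives (5). Part (b) follows from (22), (23) and $V_n(1)=\mathrm{Var}(\bar\mu+We)+\tau(\kappa-1)$.

**Part (a).** Let $u=\sigma_G^2/(K-1)$ and $s_0=(1+u)/(\kappa+u)$. Completing the square in (4) gives
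$$V_n(s)=\text{const}+2s\chi_n+s^2\{P[(W-G)^2e^2]+\tau'(\kappa-\sigma_G^2)\}+(\tau-\tau')(\kappa+u)(s-s_0)^2 .$$
Balance gives $M\bar x=g$, so $s_n=(1+u\omega/\eta)/(\kappa+u\omega/\eta)$. Since $\omega\ge\eta$, we have $s_0\le s_n<1$. Hence
$$(\kappa+u)\{(1-s_0)^2-(s_n-s_0)^2\}\ge(\kappa+u)(1-s_n)(1-s_0)=(1-s_n)(\kappa-1).$$
The coefficient of $s^2$ in braces is nonnegative, so (6) follows.

**Part (c).** Lemma 4 gives $\hat\psi_k(0)\simeq\psi+\Delta_n$. Conditionally on its training sample, $\hat\psi_k(1)$ is unbiased with variance $O(\kappa/n)$. Since $\hat\psi_k(s)$ is affine in $s$, (22) proves the first two claims.

For AIPW, repeat Section A.3 with $s=1$. Now $\xi_k=\varphi_k$, so (18) is an identity. Balance is not used in (19), in (21), or in the evaluation of $P[\xi_k^2]$. Only the interaction term changes.

Apply Lemma 5 on fold $l$, with $h=(1-W)/\sigma_1$ and $B=R_l$. We have $P[hX]=0$. Since $P[Ae]=0$ and $P[We]=-\Delta_n$, we also have $P[Ahe_j]\simeq\Delta_n/\sigma_1$ for every $j$. The polynomial $\Phi_l$ involves only $\theta_k$ and $\theta_l$, and $\partial_k\Phi_l=P[Ahe_lXX^\top]$. The weight $Ahe_l$ is bounded in $L_2(P)$. By (8) and (14),
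$$\frac{v_l^\top R_l\Phi_l}{\omega\sigma_1}\simeq\frac{\Delta_n^2}{\sigma_1^2}\,\frac{\operatorname{tr}(\Sigma R_k\Sigma R_l)}{m\omega^2}\simeq\frac{\Delta_n^2\nu}{\sigma_1^2(1-\rho p\nu)}.$$
Thus (20) holds with $V=V_n(1)+\Delta_n^2\nu/(1-\rho p\nu)$, and the Stein argument is unchanged. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Corollary 1

**Setting (I).** Let $S_0=P[AX_0X_0^\top]$. The weight $AX_0^\top S_0^{-1}P[X_0]$ reproduces the mean of $X_0$. By independence, it also reproduces the means of $X_n$ and $Y$. It therefore equals $G$, and (3) holds.

The residual $e$ is a linear function of $X_0$ plus a linear function of $(\tilde X,\tilde Y)$. Since $P[AX_0e]=0$, the first part is zero. Thus $e$ is centered and independent of $(X_0,\pi,A)$. Together with $P[W-G]=P[(W-G)G]=0$, this gives $\chi_n=0$.

The change of variables $X\mapsto(X_0,\tilde X)$ makes $S$ block diagonal and leaves $\Lambda$ unchanged. Hence $X^\top MX=X_0^\top S_0^{-1}X_0+\tilde X^\top\tilde M\tilde X$ for a deterministic matrix $\tilde M$, and
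$$b_n=-(\sqrt N/m)\,P[e\,\tilde X^\top\tilde M\tilde X].$$
This vanishes under symmetry. It also yields the skewness formula in Section 3.1, where $\tilde M=I/(p+\omega\lambda)$.

**Setting (II).** Here $\Lambda=0$, and linearity gives $P[GY]=\psi$. Conditionally on $(X,\pi,A)$, the residual $e$ is centered with constant variance $\sigma^2$. Hence $b_n=0$ and $\chi_n=\sigma^2P[(W-G)G]=0$.

**Setting (III).** Here $W$ is a coordinate of $AX_0$, so $G=W$. This gives both balance and $\chi_n=0$. ∎

**The model of [5].** In that model, $X_n$ is standard Gaussian, $Y$ is linear with Gaussian noise, and both $X_n$ and the noise are independent of $(X_0,\pi)$. The law of $X_0$ is fixed with four moments, $S_0$ has a positive definite limit, and
$$P[|X_0|^2/\pi]=O(\kappa),\qquad P[\pi^{-3}]=o(n\kappa^2).$$
Assumption 1 follows, with (d) supplied by [18]. The pair $(X_n,e)$ has the same Gaussian law under $Q$ as under $P$, and $Q|X_0|^2=O(1)$. Markov's inequality gives $Q(W^2>\epsilon n\kappa)\le P[\pi^{-3}]/(\epsilon n\kappa^2)\to0$. So Assumption 2 holds as well.

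For $K=2$ we have $\tau'=0$. In the notation of [5], $\sigma_G^2\to\sigma_X^2$, and (13) identifies the limits of $\tau$ and $P[e^2]+\tau$ as $\sigma_{\rm fit}^2$ and $\sigma_{\rm res}^2$. Equation (2) gives $\omega/\eta\to\mathsf{adj}(\gamma,\lambda)$, which recovers their multiplier. Finally, (4) becomes
$$\mathrm{Var}(Y)+\{\sigma_X^2-1+s^2(\kappa-\sigma_X^2)\}\sigma_{\rm res}^2+2(1-s)(1-s\sigma_X^2)\sigma_{\rm fit}^2+o(1+s^2\kappa),$$
which is their variance function.

### B.2 Proof of Theorem 2

The coefficient of $X_0$ in $\hat G$ is consistent for $S_0^{-1}P[X_0]$, which is the nonzero block of $g$. Apply Lemma 7 to each of the $q$ coordinate vectors of that block. This gives
$$\frac{\sqrt N}m\sum_{i\notin I_k}\hat G_ir_{k,i}\simeq\sqrt N L_k(g)\simeq-b_n .$$
Together with (5) and (22), this proves the CLT.

Now take $s=s_n$ in Section A.3, so that $\sigma_s\asymp1$. The terms in braces in $\hat V$ differ from $\Xi_i$ by $o_P(1)$ in empirical $L_2$ norm. Indeed, the centering constants vanish, $\tilde\psi$ and the coefficient in $\hat G$ are consistent, and $(\hat s_k-s_n)^2P_k[W^2e_k^2]=o_P(1/\kappa)$.

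As in (21), Lemma 3 and (F2) give $n^{-1}\sum_{i\in I_k}\Xi_i^2\simeq P[\xi_k^2]\simeq V_n(s_n)$. ∎

### B.3 Proof of Proposition 1

**Part (a).** Let $z_k=P_k[(\hat W-W)X]$. On $\Omega$, $|z_k|^2\le CP_k[(\hat W-W)^2]=o_P(\kappa)$. We first show that
$$P_k[(\hat W-W)e_k]=o_P(\sqrt{\kappa/n}). \tag{24}$$

In setting (I), write $e_k=X_0^\top a_k+(\tilde Y-\tilde X^\top\hat\beta_k)$. By Lemma 7, $a_k=S_0^{-1}P[AX_0e_k]=O_P(n^{-1/2})$. The first part therefore contributes $O_P(|z_k|n^{-1/2})$. For the second part, condition on the training sample and on $(\hat\pi_i,X_{i,0},\pi_i,A_i)_{i\le N}$. Its contribution is then centered, with variance at most $CP_k[(\hat W-W)^2]/n$.

In setting (II), condition on $(X_i,\pi_i,A_i)_{i\le N}$ and use the untruncated least-squares fit. The left side of (24) is centered, with variance
$$\sigma^2\{P_k[(\hat W-W)^2]/n+z_k^\top R_kz_k/m\}=o_P(\kappa/n).$$
This proves (24) in both settings.

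The numerator of $\hat s_k$ changes by $o_P(\sqrt\kappa)$. Its denominator has order $\kappa$ and changes by $o_P(\kappa)$. So $\hat s_k$ changes by $o_P(\kappa^{-1/2})$. By (23), (24) and Lemma 7, $\hat\psi_{\rm CL}$ and $\tilde\psi$ change by $o_P(n^{-1/2})$. The TMLE multiplier still tends to one, so AIPW and TMLE change by $o_P(\sqrt{\kappa/n})$. Each change is negligible at the corresponding scale.

**Part (b).** Here $\kappa=\sigma_G^2$ is bounded. Let $\hat\Psi(\vartheta)$ be any of the five estimators computed with $\pi_\vartheta$.

*Smoothness.* The design matrix and the weight vectors, divided by $\sqrt n$, have first two derivatives of bounded norm with probability tending to one. The spectral bounds in the proof of Lemma 2 therefore persist on a small fixed neighborhood of $\vartheta_0$. So do the lower bounds on the denominators of the multipliers.

On that neighborhood, $\hat\theta_k$, $R_k$ and $R_k^{(i)}$ are formed from products of bounded matrices and inverses of well-conditioned ones. To see this for interpolation, let $H=\hat S_k+\Lambda$, and let $\mathbb X$ and $\mathbf y$ be the observed training design and outcomes divided by $\sqrt m$. Then
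$$\hat\theta_k=H^{-1}\mathbb X^\top(\mathbb XH^{-1}\mathbb X^\top)^{-1}\mathbf y,\qquad R_k=H^{-1}-H^{-1}\mathbb X^\top(\mathbb XH^{-1}\mathbb X^\top)^{-1}\mathbb XH^{-1}.$$

It follows that the $\ell_{k,i}$ have two derivatives bounded uniformly in $i$. The vector $m^{-1/2}(r_{k,i}/\ell_{k,i})_i$, indexed by the observed training units, equals $\mathbf y-\mathbb X\hat\theta_k$ if $\iota=1$. It equals $(\mathbb X\mathbb X^\top)^{-1}\mathbb X\Lambda\hat\theta_k$ if $\iota=0$. In either case it has two derivatives of bounded norm. Hence the Hessian of $\hat\Psi$ is bounded on the neighborhood, with probability tending to one.

*The gradient.* For fixed $\vartheta$ close to $\vartheta_0$, the modified covariates satisfy Assumption 1. Since $W_\vartheta$ is a coordinate of the modified $AX_0$, we have $P[W_\vartheta e_\vartheta]=0$. By Lemmas 4 and 7, both the first-order correction and the leave-one-out correction vanish in probability. Thus
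$$\hat\Psi(\vartheta)-\psi\simeq P[\bar\mu_\vartheta]-\psi=P[(W_\vartheta-W)e_\vartheta]=(\vartheta-\vartheta_0)^\top P[e\nabla_\vartheta W]+O(|\vartheta-\vartheta_0|^2).$$
The last step uses that $\omega$, and hence $\bar\theta$, is Lipschitz in $\vartheta$, which follows from (2) and $J'\le-c$.

Take difference quotients with a fixed step, use the Hessian bound, and let the step tend to zero. This gives $\nabla\hat\Psi(\vartheta_0)\simeq P[e\nabla_\vartheta W]$. Consequently,
$$\hat\Psi(\hat\vartheta)=\hat\Psi(\vartheta_0)+P_N[\mathsf{IF}]^\top P[e\nabla_\vartheta W]+o_P(n^{-1/2}).$$

*The limit.* Add the centered function $\mathsf{IF}^\top P[e\nabla_\vartheta W]$ to $\varphi_k$ in Section A.3. It has UI square and does not depend on the fits, so every step of that proof still applies. It enters only the first term of (4), and that term does not depend on $s$ when $G=W$. ∎
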